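# On Agnostic Learning with Arbitrary Families of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning problems in which the algorithm must keep small the average of every function in a given, possibly infinite, family of objectives. Examples include agnostic learning with $\{0,*,1\}$-valued or real-valued hypotheses, Blackwell approachability, $\Phi$-regret and multicalibration. We show that the best accuracy attainable online is exactly the scale at which a dimension of the convex hull of the family becomes finite. We assume only that the objectives are bounded and convex in the algorithm's action; uniform convergence may fail. If the dimension is $d$, the worst-case rate over $T$ rounds is $T^{-\Theta(1/d)}$. With $n$ actions, mixtures of $n$ objectives suffice, and the number of rounds needed is polynomial in $d$, with a degree that must grow as the tolerance shrinks. For independent examples with finite action and label sets, we prove a corresponding characterization, again at the exact scale, with sample complexity nearly linear in the dimension.

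## 1 Introduction

In agnostic learning [12], an algorithm competes with a comparison class under a fixed loss function. Long [17] proved two results about this model that go beyond the usual analysis by uniform convergence. The first is that a class of $\{0,*,1\}$-valued functions is learnable exactly when its VC-dimension is finite, although its losses need not converge uniformly. The second is that the best accuracy to which a real-valued class can be learned is the scale at which its dimension becomes finite. Both have since been sharpened quantitatively [3, 5, 22].

In this paper, we show that theorems of this form hold even when there is no common loss function. We allow an arbitrary family of *objectives*, each of which assigns a cost to an instance, an action and a label. The algorithm must make the average cost small for all of them at once.

This framework contains Blackwell approachability of convex sets [7, 2, 9], $\Phi$-regret, sleeping experts [10], multi-group learning [21] and multicalibration [11, 15]. The known general sufficient conditions require the family to be finite, to lie in a finite-dimensional space, or to obey a uniform law of large numbers. Rakhlin, Sridharan and Tewari [19], who attribute the general question to Bartlett, gave broad conditions of the last kind. Their necessary condition for approachability concerns all games with payoffs in a given space, and does not decide a given problem. To our knowledge, the most general characterization of online learnability is that of Raman, Subedi and Tewari [20], which covers regret under a single bounded loss.

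We give a characterization for every family of bounded objectives that are convex in the action. The best attainable accuracy is the scale at which the dimension of [20], applied to *mixtures* of objectives, becomes finite (Theorem 1). For a single loss, dimension $d$ gives a rate of about $\sqrt{d/T}$ [20]. In general the worst-case rate is $T^{-\Theta(1/d)}$ (Theorems 1 and 2).

Next, we consider algorithms that choose distributions over $n$ actions. Here only mixtures of $n$ objectives matter. For fixed $n$, the number of rounds needed to come within $\alpha$ of a scale with dimension $d$ is polynomial in $d$, of degree $O(\log^2(1/\alpha))$ (Theorem 3). Degree $\Omega(\log(1/\alpha))$ is necessary even with two actions (Theorem 4); we do not close the gap between these exponents.

Finally, for independent examples and finitely many labels, a generalization of the VC-dimension of $\{0,*,1\}$-valued classes determines the best accuracy exactly, and the sample complexity is nearly linear in this dimension (Theorem 5). A consequence in both models is that finitely many families can be learned together whenever every $n$ of them can (Corollary 1).

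Hu and Peale [13] characterized the sample complexity of some particular multi-objective tasks. Hu, Tian and Yang [14] showed that sets which are separately approachable need not be approachable together. Nested blocks of rounds, which we use in Section 3, also appear in the swap regret algorithms of [8, 18]. Other borrowed ideas are credited where they are used. As in [2, 9], a randomized action is charged its expected cost. We do not address computational efficiency.

## 2 Characterization of online learnability

### 2.1 Definitions

Fix nonempty sets $X$ and $Y$, and a nonempty convex subset $A$ of a real vector space. An *objective* is a function $u:X\times A\times Y\to[-1,1]$ that is convex in its second argument. Let $U$ be a nonempty family of objectives. Write $\operatorname{conv}U$ for the set of its finite convex combinations, which we call *mixtures*.

Here are some examples.

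- *Regret.* Let $A=[0,1]$, $Y\subseteq[0,1]$, $\ell(p,y)=|p-y|$ and $\ell(*,y)=1$. The objectives $u_f(x,p,y)=\ell(p,y)-\ell(f(x),y)$, for $f\in F$, give the two criteria of [17].
- *Sleeping experts.* Use the same objectives, but set $u_f(x,p,y)=0$ when $f(x)=*$.
- *$\Phi$-regret.* Use $\langle p-\phi(p),y\rangle$ for affine maps $\phi\in\Phi$, suitably normalized.
- *Multicalibration.* Let $p$ be a distribution over forecasts $v$, and use $\sum_v p(v)c(x,v)(y-v)$ for each test $c$.
- *Approachability.* In a normed space, the distance from the average payoff to a convex set is a supremum of affine functions of that average.

A *strategy* maps the past examples $z_1=(x_1,y_1),\dots,z_{t-1}$ and the instance $x_t$ to an action $p_t\in A$. Define
$$\mathrm{val}_T(U)=\inf_{\text{strategies}}\ \sup_{z_1,\dots,z_T}\ \sup_{u\in U}\ \frac1T\sum_{t=1}^T u(x_t,p_t,y_t).$$

For a nonempty family $V$ and a real number $\gamma$, the *shattering game* of length $k$ is played as follows. In each of $k$ rounds, the adversary chooses $x_t$, the learner chooses $p_t$, and the adversary chooses $y_t$. The adversary wins if some $u\in V$ satisfies
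$$u(x_t,p_t,y_t)>\gamma\quad\text{for every }t\le k.$$
The game has finite length and perfect information, so one of the players has a winning strategy. Let $\mathrm{sdim}_V(\gamma)$ be the supremum of the lengths at which the adversary has one. This is nonincreasing in $\gamma$.

For regret objectives, this is the dimension of [20], apart from the strictness of the inequality. For the regret objectives of a $\{0,*,1\}$-valued class, with $Y=\{0,1\}$ and $0\le\gamma<1/2$, it is the Littlestone dimension [16, 4].

### 2.2 Overview of some technical issues involved

The standard way to handle many objectives is to run a no-regret algorithm over them, and respond to the mixture that it proposes [2, 11, 15]. This requires the costs to converge uniformly. As observed in [17], uniform convergence fails for the class of all functions from $\mathbf N$ to $\{0,*\}$, which is trivially learnable.

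The remedy in [17], and in [20] for the online model, is to build a small set of predictors containing a good one for each comparison function, and then compete with the best of them. With general objectives there is no best predictor. One that serves a given objective may violate all the others.

In fact, the dimension of $U$ itself does not determine learnability. Consider the sleeping experts objectives of $F=\{0,*\}^{\mathbf N}\cup\{1,*\}^{\mathbf N}$, with $Y=\{0,1\}$. At scale $0$ the learner wins in two rounds, by playing $0$ and then $1$. However, the adversary can present distinct instances, with labels satisfying $|p_t-y_t|\ge1/2$. Let $f$ predict $0$ exactly where the label is $0$, and let $g$ predict $1$ exactly where it is $1$. Then $(u_f+u_g)/2$ has cost at least $1/4$ in every round.

We therefore pass to mixtures. A win against all mixtures means that some weighted average of the rounds satisfies every objective. The weights are known only afterwards, and may be very uneven. The main step is to turn them into equal weights.

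### 2.3 The cancellation lemma

**Lemma 1.** *Suppose that $(x_0,p_0,y_0),\dots,(x_d,p_d,y_d)$ is a play of the shattering game for $\operatorname{conv}U$ at scale $\gamma$ that the learner wins. There is a probability vector $(\lambda_0,\dots,\lambda_d)$ such that*
$$\sum_{i=0}^d\lambda_i\big(u(x_i,p_i,y_i)-\gamma\big)\le0\quad\text{for all }u\in U.$$

**Proof:** The vectors $(u(x_i,p_i,y_i)-\gamma)_{i}$, for $u\in\operatorname{conv}U$, form a convex set disjoint from the open positive orthant. Separate the two sets by a nonzero linear functional. It is bounded below on the orthant, so its coefficients are nonnegative and its infimum there is $0$. Normalize it. □

### 2.4 Learning

**Theorem 1.** *Choose a family $U$ and a real number $\gamma$, and let $d=\mathrm{sdim}_{\operatorname{conv}U}(\gamma)$. If $T\le d$, then $\mathrm{val}_T(U)\ge\gamma$. If $d$ is finite, then for all $T$,*
$$\mathrm{val}_T(U)\le\gamma+14\,T^{-1/(d+1)}.$$
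*Consequently,*
$$\lim_{T\to\infty}\mathrm{val}_T(U)=\inf\{\gamma:\mathrm{sdim}_{\operatorname{conv}U}(\gamma)<\infty\}.$$

**Proof:** If $T\le d$, the adversary can force some mixture to have average cost above $\gamma$. The same then holds for one of its components.

Suppose that $d$ is finite. Then $\gamma\ge-1$, so $u-\gamma\le2$. Let $\eta=T^{-1/(d+1)}$. We may assume $\eta\le1/2$, since otherwise the bound is trivial. Fix a winning strategy $\sigma$ for the learner in the game of length $d+1$.

The algorithm maintains a collection of *threads*, initially empty. A thread has a fixed *size* $s\in(0,1]$ and a stack of entries numbered $0,\dots,k-1$. The entries are triples $(x,p,y)$, and they form a partial play in which the learner follows $\sigma$. Entry $i$ carries a positive *debt*, initially $s\eta^i$. The thread's *bid* is $s\eta^k$. Between rounds we will have $1\le k\le d$.

Round $t$ has three steps.

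1. *Select.* If the bids sum to at most $1$, select all the threads. If they sum to less than $1$, also create and select a thread with an empty stack, whose size is the remainder. If the bids sum to more than $1$, select a maximal set of threads whose bids sum to at most $1$. In this last case the remainder is less than $\eta$; call it *idle weight*.

2. *Act.* Each selected thread proposes the action that $\sigma$ plays on $x_t$ after the play on its stack. Let $p_t$ be the average of the proposals, weighted by the bids, with any idle weight placed on an arbitrary action. When $y_t$ arrives, each selected thread pushes the triple consisting of $x_t$, its proposal and $y_t$, with debt equal to its bid.

3. *Cancel.* For each stack that now has $d+1$ entries, take $\lambda$ from Lemma 1. Subtract $\tau\lambda_i$ from the debt of entry $i$ for every $i$, with $\tau$ as large as possible subject to the debts remaining nonnegative. Let $j$ be the least index whose debt is now zero. Remove entries $j,\dots,d$, and *write off* their remaining debts. If $j=0$, delete the thread.

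Fix $u\in U$. By convexity, $\sum_t(u(x_t,p_t,y_t)-\gamma)$ is at most twice the total idle weight, plus the sum, over all entries $e$ ever pushed, of $u(e)-\gamma$ times the initial debt of $e$. By Lemma 1, the amounts subtracted in each cancellation contribute at most $0$ to this sum. Every other unit of debt contributes at most $2$. There are three quantities to bound.

First, the total idle weight is at most $\eta T$.

Second, when entries $j,\dots,d$ are removed, the amount written off is at most $s\eta^{j+1}/(1-\eta)$. This is at most $2\eta$ times the initial debt of entry $j$. Each entry is charged in this way at most once, and the initial debts sum to at most $T$. So at most $2\eta T$ is written off.

Third, the debt outstanding at the end is at most twice the total size of the threads. A thread is created only when the existing bids sum to less than $1$, in which case the existing sizes sum to at most $\eta^{-d}$. Hence the total size never exceeds $\eta^{-d}+1\le2\eta T$, and the outstanding debt is at most $4\eta T$.

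Altogether, $\sum_t(u(x_t,p_t,y_t)-\gamma)\le14\eta T$. The formula for the limit follows from the two bounds. □

### 2.5 Slow rates

In view of the case of a single loss, one might expect an exponent that does not depend on $d$. The next theorem shows that the exponent in Theorem 1 is correct up to a constant factor.

**Theorem 2.** *For all positive integers $d$ and $T$, there is a family $U$ with $\mathrm{sdim}_{\operatorname{conv}U}(0)\le d$ and $\mathrm{val}_T(U)\ge T^{-2/d}/216$.*

**Proof:** Let $B=\lceil2T^{1/d}\rceil\le3T^{1/d}$ and $\kappa=1/(4B)$. Consider ordered trees in which every leaf has depth $d$, every internal node has between $1$ and $B$ children, and every leaf has a label in $Y=\{0,1\}$. Encode such a tree by a depth-first traversal. At each leaf, write its label. On leaving any node other than the root, write whether it is the last child of its parent.

The *instance* of a leaf is the part of the encoding that precedes its label. A tree *contains* $(x,y)$ if it has a leaf with instance $x$ and label $y$. Let $X$ consist of all these instances, together with a dummy instance on which every cost is $0$.

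Let $A$ be the set of distributions over pairs $(a,b)\in\{1,\dots,d\}\times\{0,1\}$. Each tree $\omega$ defines an objective, extended linearly from
$$u_\omega(x,(a,b),y)=\begin{cases}-1&\text{if }\omega\text{ does not contain }(x,y),\\ \kappa&\text{if it does, }b\ne y,\text{ and the depth-}a\text{ ancestor of }x\text{ is a last child},\\ -\kappa^2&\text{otherwise.}\end{cases}$$
A leaf counts as its own ancestor at depth $d$.

*The value.* Draw $\omega$ by giving each internal node a uniformly random number of children and each leaf a uniformly random label, independently. Present its leaves in order, truncating the sequence or padding it with the dummy instance to length $T$. Given the past and the current leaf's instance, each ancestor below the root is a last child with probability at least $1/B$, and the label is an independent fair bit. So every action has expected cost at least $\kappa/(2B)-\kappa^2=\kappa^2$.

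Let $Z$ be the number of leaves. The number of children of a node has mean $m=(B+1)/2$ and variance $m(m-1)/3$. Thus $M=\mathbf EZ=m^d\ge T$, and the variance formula for branching processes gives $\operatorname{Var}Z=M(M-1)/3$. Hence
$$\mathbf E\min(Z,T)\ge\frac TM\,\mathbf E\min(Z,M)\ge\frac TM\,\mathbf E\Big(Z-\frac{Z^2}{4M}\Big)\ge\frac{2T}3 .$$
So $\mathrm{val}_T(U)\ge2\kappa^2/3\ge T^{-2/d}/216$.

*The dimension.* We describe a strategy for $d+1$ rounds. Suppose, for a contradiction, that some mixture has positive cost in all of them. Then the dummy instance is never used. For each presented example, the weight $\delta$ of the trees that do not contain it satisfies
$$\delta<\kappa(1-\delta).\tag{1}$$
In particular $\delta<1/2$, so any two presented examples lie in a common tree. Their encodings are therefore prefixes of one another, and all of them lie in a common tree.

Call round $t$ *nested* if, for every $j<t$, the leaves $x_t$ and $x_j$ have the same ancestor at depth $j$. While all rounds are nested and $t\le d$, the learner plays $(t,0)$. If round $d+1$ is nested too, then $z_{d+1}=z_d$. The learner plays $(1,y_d)$, whose cost is negative.

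Otherwise, let $t$ be the first round that is not nested, and let $j$ be the least index for which the condition fails. The learner plays $(j,0)$. The depth-$j$ ancestors of $x_j$ and $x_t$ are distinct siblings, and $(j,0)$ has been played on both leaves. In every tree containing the later of the two examples, the ancestor of the earlier one is not a last child. With $\delta$ as in (1) for the later example, the mixture's cost on the earlier one is at most $\kappa\delta-\kappa^2(1-\delta)<0$. □

## 3 Finitely many actions

For the rest of the paper, $A$ is the simplex $\Delta_n$ of distributions over $n\ge2$ actions. Each objective has the form $u(x,p,y)=\langle p,u(x,y)\rangle$, where $u(x,y)\in[-1,1]^n$. Let $U_n$ be the set of mixtures of at most $n$ members of $U$. We always take $0<\alpha\le1/2$.

The main result of this section replaces the exponential dependence on $d$ by a polynomial one.

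**Theorem 3.** *For each $n$ there is a constant $C$ with the following property. If $d=\mathrm{sdim}_{U_n}(\gamma)$ is finite, then $\mathrm{val}_T(U)\le\gamma+\alpha$ for all*
$$T\ge\Big(\frac{d+2}{\alpha}\Big)^{C\ln^2(1/\alpha)}.$$
*In particular, $\lim_T\mathrm{val}_T(U)=\inf\{\gamma:\mathrm{sdim}_{U_n}(\gamma)<\infty\}$.*

The idea is to treat the objective as random. At the end of a block of rounds, some member of a small cover would have served the posterior mean of the objective. We use nested blocks of very different lengths. The actions that they recommend in hindsight for a given round are then nearly independent, and we show that a suitable average of them can be predicted in advance.

### 3.1 Small covers

Fix $T$. Say that a set $E$ of strategies *$\gamma$-covers* $V$ if, for every $u\in V$ and every sequence of $T$ examples, some strategy in $E$ has cost at most $\gamma$ under $u$ in every round. The first lemma adapts the construction of [6].

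**Lemma 2.** *If $\mathrm{sdim}_V(\gamma)=d<\infty$, then $V$ has a $\gamma$-cover of size at most $(nT+1)^d$.*

**Proof:** Let $\sigma$ win the game of length $d+1$. Choose a set $J$ of at most $d$ rounds, and a pure action for each of them. The corresponding strategy keeps a partial play, initially empty, and in round $t$ computes the move $p$ that $\sigma$ would make next on $x_t$. If $t\notin J$, it outputs $p$. If $t\in J$, it outputs the prescribed pure action, and appends $(x_t,p,y_t)$ to the play. There are at most $(nT+1)^d$ such strategies.

Given $u$ and a sequence, put $t$ in $J$ whenever $u(x_t,p,y_t)>\gamma$. Since $\sigma$ wins, $|J|\le d$. In each of these rounds some pure action has cost at most $\gamma$, since otherwise the adversary could win at every length by repeating $z_t$. □

**Lemma 3.** *Let $K=\lceil2\alpha^{-2}\ln(2nT)\rceil$, $r=\lceil n/\alpha\rceil$ and $M=(K(r+1))^n$. If $E$ is a $\gamma$-cover of $U_n$, then $\operatorname{conv}U$ has a $(\gamma+2\alpha)$-cover of size at most $|E|^M$.*

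**Proof:** Let $\Lambda$ be the set of probability vectors on $\{1,\dots,K\}$ that have at most $n$ nonzero entries, all of them multiples of $1/r$. Then $|\Lambda|\le M$. Every probability vector with at most $n$ nonzero entries is within $\ell_1$ distance $\alpha$ of $\Lambda$.

Given actions $(p_w)_{w\in\Lambda}$, let $D$ be the set of tuples $c=(c_1,\dots,c_K)$ of vectors in $[-1,1]^n$ such that
$$\Big\langle p_w,\sum_kw_kc_k\Big\rangle\le\gamma\quad\text{for all }w\in\Lambda.$$
Write $\bar c$ for the average of $c_1,\dots,c_K$. We claim that a single action $p$ satisfies $\langle p,\bar c\rangle\le\gamma+\alpha$ for all $c\in D$.

Fix $c\in D$. In the matrix game $\max_w\min_a\sum_kw_kc_k(a)$, the minimizer has $n$ actions, so the maximizer has an optimal $w$ with at most $n$ nonzero entries. Approximating this $w$ in $\Lambda$ shows that the value is at most $\gamma+\alpha$. Hence $\min_a\bar c(a)\le\gamma+\alpha$. Since $D$ is compact and convex, the minimax theorem proves the claim. (It is trivial if $D$ is empty.)

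For each tuple $(e_w)\in E^\Lambda$, form the strategy that applies the claim in each round to the actions of the strategies $e_w$. Now choose $u\in\operatorname{conv}U$ and a sequence of examples. Sample $u_1,\dots,u_K$ independently from the mixture $u$. By Hoeffding's inequality, with positive probability all $nT$ coordinates of the vectors $u(x_t,y_t)$ are at most their sample averages plus $\alpha$. Fix such a sample, and choose $e_w$ to cover $\sum_kw_ku_k\in U_n$. The resulting strategy has cost at most $\gamma+2\alpha$ under $u$ in every round. □

### 3.2 Steering

**Lemma 4.** *There is an integer $L=L(n,\alpha)=O(n^5\ln^2(n/\alpha))$ with the following property. Let $P_1,\dots,P_L$ be independent random elements of $\Delta_n$, each taking finitely many values. There are a fixed $p\in\Delta_n$ and weights $\lambda_j=\lambda_j(P_1,\dots,P_j)\ge0$ such that $\sum_j\lambda_j\le1$ and*
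$$\mathbf{Pr}\Big(\Big\|p-\sum_j\lambda_jP_j\Big\|_1>\alpha\Big)\le\alpha.$$

**Proof:** Let $\beta=\alpha/(2n)$, $S=\lceil n\log_2(1/\beta)\rceil$, $N=\lceil2048n^4\ln(2nS/\alpha)\rceil$ and $L=SN$. Split the indices into $S$ consecutive groups of $N$, numbered from last to first.

Starting from $Q_0=[-\beta,\beta]^n$, we construct parallelepipeds $Q_1,\dots,Q_S$, each with at least twice the volume of the previous one. For each $r\in Q_i$ we also define nonnegative weights $\mu_j(r,P_j)$, for $j$ in group $i$. Outside an event of probability at most $\alpha/S$, determined by group $i$, these will satisfy $r-\sum_j\mu_jP_j\in Q_{i-1}$ for all $r\in Q_i$.

Write $Q_{i-1}=\{m+\sum_ks_kb_k:|s_k|\le1\}$, and let $\|\cdot\|$ be the maximum norm in the basis $b_1,\dots,b_n$. Assign to each $q\in\Delta_n$ one of $2n$ *types*, namely the index and sign of a coordinate in this basis whose absolute value is $\|q\|$. Some type has probability at least $1/(2n)$ on average over group $i$. Let $l$ be its index.

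Put $\xi_j=1/\|P_j\|$ if $P_j$ has this type, and $\xi_j=0$ otherwise. Let $D=\frac1N\sum_j\xi_jP_j$, summed over the group, and let $w=8n\,\mathbf ED$. The $l$th coordinate of $w$ has absolute value at least $4$. Define
$$Q_i=\Big\{m+\tau w+\sum_{k\ne l}s_kb_k:\ 0\le\tau\le2,\ |s_k|\le1-\tfrac1{2n}\Big\}.$$
Its volume is at least $4(1-\frac1{2n})^{n-1}\ge2$ times that of $Q_{i-1}$.

For a point $r$ written in this form, let $\mu_j=8n\tau\xi_j/N$. Then
$$r-\sum_j\mu_jP_j=m+\sum_{k\ne l}s_kb_k+8n\tau(\mathbf ED-D).$$
By Hoeffding's inequality, $\|\mathbf ED-D\|\le1/(32n^2)$ except with probability $\alpha/S$. In that case the last term has norm at most $1/(2n)$, so the right side lies in $Q_{i-1}$. This completes the construction.

The compact set $Q_S$ has volume at least $2^n$, so it contains a point $r$ with $\|r\|_\infty\ge1$ in the standard basis. Starting from $r$, process the groups in the order $S,\dots,1$, applying the weights of each group to the residual left by the previous ones. Use zero weights after any failure. With probability at least $1-\alpha$, the total $v=\sum_j\mu_jP_j$ satisfies $\|r-v\|_\infty\le\beta$.

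Since $v\ge0$, no coordinate of $r$ is below $-\beta$, so the positive part $r^+$ has $\|r^+\|_1\ge1$. On success, $\|r^+-v\|_1\le\alpha/2$. Let $p=r^+/\|r^+\|_1$, and divide the weights by $\|r^+\|_1$. On success the error is at most $\alpha/2$, and the weights sum to at most $1+\alpha/2$. Capping their running sum at $1$ adds at most $\alpha/2$ to the error. □

Below, $H$ and $I$ denote entropy and mutual information, with natural logarithms.

**Lemma 5.** *Let $L=L(n,\alpha)$. On a finite probability space, let $W_0,\dots,W_L$ be random variables, each of which determines the previous ones. Let $c$ be a random element of $[-1,1]^n$. For $1\le j\le L$, let $P_j\in\Delta_n$ be a function of $W_j$ with $\mathbf E(\langle P_j,c\rangle\mid W_j)\le\gamma$. There is a function $p$ of $W_0$, with values in $\Delta_n$, such that*
$$\mathbf E\langle p,c\rangle\le\gamma+6\alpha+3\Big(\sum_{j=2}^LI(P_j;W_{j-1}\mid W_0)\Big)^{1/2}.$$

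**Proof:** We may assume $|\gamma|\le1$. Given $W_0$, apply Lemma 4 to the product of the conditional laws of $P_1,\dots,P_L$. Let $\theta$ be the total variation distance between this product and their true conditional joint law. The expected relative entropy of the joint law from the product is $\sum_jI(P_j;P_1,\dots,P_{j-1}\mid W_0)$. This is at most the sum $J$ appearing in the statement. By Pinsker's and Jensen's inequalities, $\mathbf E\theta\le\sqrt{J/2}$.

Let $\rho=p-\sum_j\lambda_jP_j$. We always have $\|\rho\|_1\le2$, so $\mathbf E\|\rho\|_1\le3\alpha+2\mathbf E\theta$. Let $c'$ be obtained by subtracting $\gamma$ from each coordinate of $c$. Since $\lambda_j$ is a nonnegative function of $W_j$, we have $\mathbf E(\lambda_j\langle P_j,c'\rangle)\le0$. Therefore
$$\mathbf E\langle p,c'\rangle\le\mathbf E\langle\rho,c'\rangle\le6\alpha+4\sqrt{J/2}.\qquad\square$$

### 3.3 Learning

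We use the following standard form of minimax duality (compare [1]).

**Lemma 6.** *Suppose that, for every finitely supported joint distribution of $(z_1,\dots,z_T)$ and $u\in U$, some strategy has expected average cost at most $v$. Then a single strategy has average cost at most $v$ for all sequences and all $u\in U$.*

**Proof:** The strategies form a product of simplices, which is compact. For a fixed sequence and objective, the average cost is an affine function of finitely many coordinates. By the minimax theorem, any finitely many of the required inequalities can be satisfied together. By compactness, all of them can. □

**Proof (of Theorem 3):** Constants in this proof depend only on $n$. Let $L=L(n,\alpha)$, let $B\ge2$ be an integer to be chosen, and first suppose $T=B^L$. By Lemmas 2 and 3, $\operatorname{conv}U$ has a $(\gamma+2\alpha)$-cover $E$ with
$$\ln|E|=O\big(d\,\alpha^{-3n}(L\ln B)^{n+1}\big).\tag{2}$$

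Fix a distribution as in Lemma 6, and write $z^s=(z_1,\dots,z_s)$. The posterior mean $\mathbf E(u\mid z^s)$ is in $\operatorname{conv}U$. So we can choose $e^s\in E$, as a function of $z^s$, whose cost under this mixture is at most $\gamma+2\alpha$ in each of the first $s$ rounds.

For a round $t$, let $s_j$ be $t$ rounded up to a multiple of $B^j$. Apply Lemma 5 at scale $\gamma+2\alpha$, with
$$W_0=(z^{t-1},x_t),\qquad W_j=z^{s_j},\qquad c=u(x_t,y_t),$$
and with $P_j$ the action of $e^{s_j}$ in round $t$. Our strategy plays the resulting action $p$.

Given $W_0$, the action $P_j$ is a function of $e^{s_j}$. Also, $W_0$ determines the first $s_{j-1}-B^{j-1}$ examples. Thus, for $j\ge2$,
$$I(P_j;W_{j-1}\mid W_0)\le H\big(e^{s_j}\mid z^{s_{j-1}-B^{j-1}}\big)-H\big(e^{s_j}\mid z^{s_{j-1}}\big).$$
For fixed $s_j$, the right side telescopes over the $B$ values of $s_{j-1}$. So its average over $t$ is at most $(\ln|E|)/B$. By concavity of the square root and Lemma 6, some strategy guarantees average cost at most
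$$\gamma+8\alpha+3\sqrt{L\ln|E|/B}.$$

By (2), taking $B=\lceil((d+2)/\alpha)^{C'}\rceil$ for a large enough constant $C'$ makes the last term at most $\alpha$. For any horizon of at least $2B^L/\alpha$, restarting every $B^L$ rounds gives average cost at most $\gamma+10\alpha$. Replacing $\alpha$ by $\alpha/10$ proves the bound. The formula for the limit follows from this, Theorem 1, and $U_n\subseteq\operatorname{conv}U$. □

### 3.4 The degree must grow

**Theorem 4.** *There is an absolute constant $C$ such that, for all integers $L\ge1$ and $B\ge2$, some family $U$ with two actions and two labels satisfies*

- *$\mathrm{sdim}_{U_2}(\gamma)\le CBL/\gamma$ for all $0<\gamma\le1$, and*
- *$\mathrm{val}_T(U)\ge2^{-L}$ for all $T\le B^L$.*

Taking $\gamma=\alpha=2^{-L-2}$ and letting $B$ grow shows that the exponent of $d$ in Theorem 3 cannot be less than $\log_2(1/\alpha)-2$.

**Proof:** Take the complete $B$-ary tree of depth $L$. A *word* $\omega$ assigns a bit to every node except the root, and lists these bits in post-order. An instance is a bit string of the length that precedes the position of some leaf. Define $f_\omega(x)=b$ if $x$ is a prefix of $\omega$ and all $L$ bits of $\omega$ on the path to that leaf equal $b$. Otherwise let $f_\omega(x)=*$.

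Let $U$ consist of the corresponding sleeping experts objectives. Identifying $\Delta_2$ with $[0,1]$, we have $u_f(x,p,y)=(1-2y)(p-f(x))$ whenever $f(x)\ne*$.

*The value.* Draw $\omega$ uniformly, and present its leaves in order, labelled by their bits. The $L$ bits on the path to the current leaf are fair and independent of the past. So $f_\omega$ makes a prediction with probability $2^{1-L}$, independently of the label, and that prediction is correct. Every action has expected cost $2^{-L}$.

*The dimension.* Let $f\triangleright g$ equal $f$ where $f\ne*$, and $g$ elsewhere. We first find a set $G$ of $2^{O(BL)}$ functions from $X$ to $\{0,1\}$ such that each $f_\omega\triangleright f_{\omega'}$ agrees with some member of $G$ wherever it is not $*$.

Let $k$ be the length of the longest common prefix of $\omega$ and $\omega'$; it takes $O(L\log B)$ bits to record. Consider an instance $x$ at which $f_\omega\triangleright f_{\omega'}$ is not $*$.

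- If $|x|>k$, then bit $k+1$ of $x$ tells us which of the two words it belongs to. The value is the bit of the depth-one ancestor in that word. Recording $2B+1$ bits handles this case.
- If $|x|=k$, then $x$ is the common prefix, and one bit suffices.
- If $|x|<k$, the value is the bit of the highest node on the leaf's path that is among the first $k$ in post-order. Such nodes at a given depth are siblings, so $BL$ bits suffice.

This gives $G$.

Now consider a mixture $\lambda u_f+(1-\lambda)u_g$. Let $b,b'\in G$ correspond to $f\triangleright g$ and $g\triangleright f$. The action $\mu b(x)+(1-\mu)b'(x)$ has cost $\pm(\mu-\lambda)$ if $f$ and $g$ make opposite predictions at $x$, and cost $0$ otherwise.

The learner goes through a grid of at most $3/\gamma$ values of $\mu$ that comes within $\gamma$ of every $\lambda$. For each $\mu$, it starts with a list of all the pairs in $G^2$. On each instance $x$, it finds the most common value of $(b(x),b'(x))$ on the list, plays the corresponding action, and deletes the pairs with that value. At least a quarter of the list is deleted in each round, so the list is empty after $O(BL)$ rounds. At the end, every member of $U_2$ has had cost at most $\gamma$ in some round. □

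## 4 Independent examples

We now return to the batch model of [17]. We keep $A=\Delta_n$ and assume that $Y$ is finite. To avoid questions of measurability, we take $X$ to be countable.

A *hypothesis* is a function $h:X\to\Delta_n$. For a distribution $P$ on $X\times Y$, let
$$\mathrm{er}_P(h)=\sup_{u\in U}\mathbf E_{(x,y)\sim P}\,u(x,h(x),y).$$
Let $m_U(\epsilon,\delta)$ be the least $m\ge1$ for which some mapping from samples of size $m$ to hypotheses achieves $\mathrm{er}_P(h)\le\epsilon$ with probability at least $1-\delta$, for every $P$. Say that $U$ is *learnable to within* $\epsilon$ if this is finite for all $\delta>0$.

Say that $V$ *$\gamma$-shatters* a list $x_1,\dots,x_k$, in which repetitions are allowed, if for all $p_1,\dots,p_k\in\Delta_n$ there is a $u\in V$ with
$$\max_yu(x_i,p_i,y)>\gamma\quad\text{for every }i.$$
Let $\mathrm{bdim}_V(\gamma)$ be the supremum of the lengths of such lists. For the regret objectives of a $\{0,*,1\}$-valued class $F$, with $Y=\{0,1\}$ and $0\le\gamma<1/2$, this is $\mathrm{VCdim}(F)$.

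**Theorem 5.** *There is a constant $C$, depending only on $n$, $|Y|$ and $\alpha$, such that the following hold.*

*(a) If $d=\mathrm{bdim}_{U_n}(\gamma)$ is finite, then for all $0<\delta<1$,*
$$m_U(\gamma+\alpha,\delta)\le C(d+1)\ln^{n+2}(d+2)\ln(2/\delta).$$

*(b) If $m=m_U(\epsilon,1/2)$ is finite, then $\mathrm{bdim}_{\operatorname{conv}U}(\epsilon+\alpha)\le Cm\ln^2(m+1)$.*

*Consequently,*
$$\inf\{\epsilon:U\text{ is learnable to within }\epsilon\}=\inf\{\gamma:\mathrm{bdim}_{U_n}(\gamma)<\infty\}.$$

The learner in the proof of Theorem 4 ignores the labels, and its guarantee holds for both of them. So that proof also bounds $\mathrm{bdim}_{U_2}$. For fixed $L$, accuracy $2^{-L-1}$ for that family takes only $O(B\log^4B)$ independent examples at constant confidence, but more than $B^L$ online rounds.

Constants in this section depend on $n$, $|Y|$ and $\alpha$. Fix an $\alpha$-net $\mathcal N$ of $\Delta_n$ in the $\ell_1$ distance, of size $R\ge2$.

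### 4.1 Small covers

Given $x_1,\dots,x_T$, say that $G\subseteq\Delta_n^T$ is a *static $\gamma$-cover* of $V$ if, for each $u\in V$, some $g\in G$ satisfies $u(x_i,g_i,y)\le\gamma$ for all $i$ and $y$. The first part of the next proof adapts the potential function of Alon, Hanneke, Holzman and Moran [4].

**Lemma 7.** *Suppose $d=\mathrm{bdim}_{U_n}(\gamma)$ is finite. On any list of length $T$, $\operatorname{conv}U$ has a static $(\gamma+4\alpha)$-cover $G\subseteq\mathcal N^T$ with $\ln|G|=O(d\ln^{n+2}(T+1))$.*

**Proof:** Say that $p\in\mathcal N$ *fails* for $u$ at $i$ if $\max_yu(x_i,p,y)>\gamma+\alpha$. For $V\subseteq U_n$, call a set $J$ of indices *hard* for $V$ if, for every $p\in\mathcal N^J$, there is a $u\in V$ for which $p_i$ fails at every $i\in J$. A hard set is $\gamma$-shattered, so it has at most $d$ elements. Let $N_i(V)$ count the hard subsets of $\{i,\dots,T\}$. Then $N_1(U_n)\le(T+1)^d$, and $N_i(V)\ge1$ whenever $V$ is nonempty.

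Let $V_p$ be the set of $u\in V$ for which $p$ fails at $i$. If $J\subseteq\{i+1,\dots,T\}$ is hard for every $V_p$, then $J\cup\{i\}$ is hard for $V$. Therefore
$$\sum_{p\in\mathcal N}N_{i+1}(V_p)\le(R-1)N_{i+1}(V)+\big(N_i(V)-N_{i+1}(V)\big)\le(R-1)N_i(V).$$

Given $u\in U_n$, start with $V=U_n$ and process $i=1,\dots,T$. Propose the first $p\in\mathcal N$ that minimizes $N_{i+1}(V_p)$. If it does not fail for $u$, keep it. If it fails, replace $V$ by $V_p$, and substitute a member of $\mathcal N$ that does not fail. One exists, since otherwise arbitrarily many repetitions of $x_i$ would be $\gamma$-shattered.

The set $V$ always contains $u$. The count never increases, and each substitution multiplies it by at most $1-1/R$. So there are at most $Rd\ln(T+1)$ substitutions. Their positions and values determine the whole run. Hence $U_n$ has a static $(\gamma+\alpha)$-cover of size at most $(RT+1)^{Rd\ln(T+1)}$.

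Now repeat the proof of Lemma 3, with $T|Y|$ in place of $T$ in the definition of $K$, so that the sampled objectives approximate $u$ at all pairs $(x_i,y)$. The rule that combines the actions $p_w$ does not depend on the label. It therefore gives a static $(\gamma+3\alpha)$-cover of $\operatorname{conv}U$, and multiplies the logarithm of the size by $O(\ln^n(T+1))$. Finally, round each action to $\mathcal N$. □

### 4.2 Learning

**Proof (of Theorem 5(a)):** Let $L=L(n,\alpha)$, $B=\lceil\alpha^{-2}L\ln R\rceil$ and $T=bB^{L-1}$. We can choose an integer $b=O((d+1)\ln^{n+2}(d+2))$ so that the covers of Lemma 7 satisfy $b\ge\alpha^{-2}L\ln|G|$.

*A fixed list in random order.* Fix $x_1,\dots,x_T$ and its cover $G$. Let $\pi$ be a uniformly random permutation. In round $t$, a strategy chooses $p_t$ knowing the list, $\pi$, and $y^{t-1}=(y_{\pi(1)},\dots,y_{\pi(t-1)})$. We claim that some strategy satisfies
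$$\mathbf E_\pi\,\frac1T\sum_tu(x_{\pi(t)},p_t,y_{\pi(t)})\le\gamma+15\alpha\quad\text{for all }y\in Y^T,\ u\in U.\tag{3}$$
By the argument of Lemma 6, it suffices to prove this in expectation when $(y,u)$ has a known, finitely supported distribution independent of $\pi$.

For each set $J$ of indices, choose $g^J\in G$, as a function of $(y_i)_{i\in J}$, that covers the conditional mean of $u$ given those labels. Let $J_s=\{\pi(1),\dots,\pi(s)\}$. For a round $t$, let $s_j$ be $t$ rounded up to a multiple of $bB^{j-1}$. With $\pi$ fixed, apply Lemma 5 at scale $\gamma+4\alpha$ to
$$W_0=y^{t-1},\qquad W_j=y^{s_j},\qquad P_j=g^{J_{s_j}}_{\pi(t)},\qquad c=u(x_{\pi(t)},y_{\pi(t)}).$$

Fix $j\ge2$ and a value $s$ of $s_j$, and write $g=g^{J_s}$. By the chain rule,
$$I(P_j;W_{j-1}\mid W_0)\le\big[H(g\mid y^{t-1})-H(g\mid y^t)\big]+\big[H(g_{\pi(t)}\mid y^t)-H(g_{\pi(t)}\mid y^{s_{j-1}})\big].$$
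The first bracket telescopes. Its average over the rounds with $s_j=s$ is at most $(\ln|G|)/b$.

For the second bracket, let $t\le k\le s$. Given $J_k$ and $J_s$, the index $\pi(t)$ is uniform on $J_k$. So $\mathbf E_\pi H(g_{\pi(t)}\mid y^k)$ does not depend on $t$; call it $\phi(k)$. Taking $t=1$ shows that $\phi$ is nonincreasing, and its values lie in $[0,\ln R]$. The second bracket has expectation $\phi(t)-\phi(s_{j-1})$. This is at most the decrease of $\phi$ across the sub-block of length $bB^{j-2}$ that contains $t$. There are $B$ sub-blocks, so its average is at most $(\ln R)/B$.

The expected average cost is therefore at most $\gamma+10\alpha+3\sqrt{2\alpha^2}$, which proves (3).

*From predictions to a hypothesis.* Draw independent examples $(x'_t,y'_t)$, $t\le T$, from $P$, and set $(x_{\pi(t)},y_{\pi(t)})=(x'_t,y'_t)$. The resulting labelled list is independent of $\pi$, so (3) applies. Let $q_t$ be the average of $p_t$ over $\pi$ with the sample held fixed. It is a function of $x'_1,\dots,x'_T$ and $y'_1,\dots,y'_{t-1}$.

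Define $h(x)$ to be the average over $t$ of $q_t$, evaluated with $x$ in place of $x'_t$. Since $q_t$ does not use $y'_t$, for every $u\in U$ we have
$$\mathbf E\,\mathbf E_{(x,y)\sim P}\,u(x,h(x),y)=\mathbf E\,\frac1T\sum_tu(x'_t,q_t,y'_t)\le\gamma+15\alpha.$$
By linearity, the mean hypothesis $\bar h(x)=\mathbf Eh(x)$ satisfies $\mathrm{er}_P(\bar h)\le\gamma+15\alpha$.

Let $\hat h$ be the average of $k=\lceil\alpha^{-2}(n+2\ln(1/\delta))\rceil$ independent copies of $h$, and let $D=\mathbf E_x\|\hat h(x)-\bar h(x)\|_1$. Then $\mathrm{er}_P(\hat h)\le\mathrm{er}_P(\bar h)+D$. By the Cauchy–Schwarz inequality, $\mathbf ED\le\sqrt{n/k}\le\alpha$. Changing one copy changes $D$ by at most $2/k$, so McDiarmid's inequality gives $D\le2\alpha$ with probability at least $1-\delta$. Thus $kT$ examples give accuracy $\gamma+17\alpha$. Replace $\alpha$ by $\alpha/17$. □

The converse uses the idea of [17] that the possible outputs of a learning algorithm yield a cover.

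**Proof (of Theorem 5(b)):** Suppose that $\operatorname{conv}U$ $(\epsilon+2\alpha)$-shatters $x_1,\dots,x_T$. Let $\mathcal H$ be the set of outputs of the learner on samples made up of pairs $(x_i,y)$. Then $|\mathcal H|\le(T|Y|)^m$.

Fix $u\in\operatorname{conv}U$. For every distribution on these pairs, some $h\in\mathcal H$ has expected cost at most $\epsilon$ under $u$. By the minimax theorem, some mixture of members of $\mathcal H$ has cost at most $\epsilon$ at every pair. By Hoeffding's inequality, some average of $K=\lceil2\alpha^{-2}\ln(2T|Y|)\rceil$ members has cost at most $\epsilon+\alpha$ at every pair. So $\operatorname{conv}U$ has a static $(\epsilon+\alpha)$-cover $G$ of size at most $|\mathcal H|^K$.

Draw $p$ uniformly from $\mathcal N^T$. For a fixed $g\in G$, the probability that $\|p_i-g_i\|_1>\alpha$ for every $i$ is at most $e^{-T/R}$. If $T>R\ln|G|$, then some $p$ is within $\alpha$ of each $g\in G$ in at least one coordinate. For this $p$, every $u\in\operatorname{conv}U$ has $\max_yu(x_i,p_i,y)\le\epsilon+2\alpha$ for some $i$. This contradicts shattering.

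Hence $T\le RKm\ln(T|Y|)$, which gives $T=O(m\ln^2(m+1))$. Replace $\alpha$ by $\alpha/2$. □

### 4.3 Combining families

The example of Section 2.2 is a union of two families, each of which can be satisfied perfectly, and yet the union is not learnable. The characterizations show that such a conflict always involves at most $n$ families, even when none of them has uniform convergence. By the *best accuracy* we mean the limit in Theorem 3 or the infimum in Theorem 5, according to the model.

**Corollary 1.** *In the model of Section 3, and in the model of this section, the best accuracy for a finite union of families is the maximum of the best accuracies for unions of at most $n$ of them.*

**Proof:** Enlarging a family cannot improve its best accuracy. For the other direction, let $\gamma$ exceed the maximum. By Theorem 1 or Theorem 5(b), the convex hull of each union of at most $n$ of the families has finite dimension at scale $\gamma$. Every mixture of $n$ objectives from the full union lies in one of these finitely many convex hulls. A finite union of families of finite dimension has finite dimension, since the learner can devote a separate block of rounds, or of instances, to each. Now apply Theorem 3 or Theorem 5(a). □
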